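\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Op}{Op}

\title{Rigidity of Smoothness-Preserving Drifts and Convergence of PINNs\\ for Fractional Diffusion in Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) can converge in every Sobolev norm only when the solution is smooth up to the boundary. We determine the drifts for which the spectral fractional advection-diffusion equation has this property. On a smooth bounded domain in $\R^d$, $d\ge2$, whose boundary contains no line segment, all solutions with admissible data are smooth if and only if the drift agrees to infinite order, along each boundary component, with an infinitesimal rigid motion. Every other drift has a finite Sobolev threshold, and mollified PINNs converge for all data exactly below it. We compute the threshold from the order of contact with rigid motions, except in one case in dimension $d\ge3$, where we bound it by a dimensional constant. The rigidity comes from a classification of the differential operators of any order that preserve the smooth vectors of the Dirichlet Laplacian: up to terms flat at the boundary, they commute with the Laplacian. In the plane they are polynomials in the Laplacian, unless a boundary curve is an ellipse.
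\end{abstract}

\section{Introduction}

Fractional advection-diffusion equations describe a quantity that is carried by a flow and spreads by jumps. They are standard models of anomalous transport \cite{BWM,MK}. On a smooth bounded domain $\Omega\subset\R^d$, $d\ge 2$, we consider
\begin{equation}\label{pde}
\pa_t\psi+u\cdot\na\psi+\Lambda^\alpha\psi=f,\qquad \psi|_{\pa\Omega}=0,\qquad \psi(0)=\psi_0,
\end{equation}
where $0<\alpha<2$ and $\Lambda$ is the square root of the Dirichlet Laplacian. The drift $u$ is smooth on $[0,T]\times\overline\Omega$, divergence-free, and tangent to $\pa\Omega$.

Regularity for $\Lambda^\alpha$ is tied to the boundary conditions $\Delta^l\psi|_{\pa\Omega}=0$, $l=0,1,\dots$; see Seeley \cite{Se} and Grubb \cite{Gr1}. Equation \eqref{pde} was solved in $H^2\cap H^1_0$ by Constantin and Ignatova \cite{CI} and by Constantin and Nguyen \cite{CN}. The latter pointed out that transport respects the first of these conditions but in general not the others. For the restricted fractional Laplacian, Grubb \cite{Gr2} showed that heat and Schr\"odinger problems have limited boundary regularity. Multiplication operators that preserve the domains of all powers of a boundary value problem appear in work of Iochum and Levy \cite{IL}.

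The error analysis of PINNs \cite{RPK} rests on regularity of the exact solution. For nonlocal equations it has been carried out on the torus \cite{AHL} and with the whole-space operator \cite{CLSSS}. Abdo, Chai, Hu and Yang \cite{ACHY} treated \eqref{pde} by applying a spectral mollifier to the network. They state convergence in every space-time Sobolev norm, relying on the assertion \cite[Theorem A.1]{ACHY} that solutions lie in the domain of every power of $\Lambda$, whatever the drift.

We ask for which drifts that assertion is true. Under a mild curvature condition, the answer is that $u$ must agree with a Killing field of $\R^d$ (an infinitesimal rigid motion) to infinite order along each boundary component. If no component has a continuous symmetry, then $u$ must vanish at the boundary with all its derivatives. More precisely, each drift has an index $k(u)\in\{1,2,\dots,\infty\}$ such that the solutions belong to $H^s$, and mollified PINNs converge in $H^s$, for all admissible data exactly when
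\begin{equation}\label{sstar}
s<s_*:=2k(u)+\tfrac12+\alpha
\end{equation}
(Theorems \ref{thm:reg} and \ref{thm:pinn}). For a steady drift and a connected boundary, let $j$ be the order of contact between $u$ and the Killing fields. Then $2k(u)$ equals $j+1$, $j+2$ or $j+4$, according to an explicit rule (Theorem \ref{thm:index}). There is one possible exception, with $j=0$ and $d\ge3$, in which we prove that $k(u)$ is bounded in terms of $d$ alone.

The same rigidity holds for differential operators of every order. An operator preserves all the conditions $\Delta^l\psi|_{\pa\Omega}=0$ only if it agrees to infinite order, on each boundary component, with an operator that commutes with $\Delta$ (Theorem \ref{thm:op}). In the plane, the solution of the polynomial Birkhoff conjecture by Bialy and Mironov \cite{BM} and Glutsyuk \cite{Gl} then singles out the ellipses (Corollary \ref{cor:ellipse}). To our knowledge neither classification was known.

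The proof has three parts. The boundary conditions force the principal symbol to be smooth along billiard trajectories. This gives a functional equation involving the reflections in all tangent planes, from which we deduce that the Taylor series of the symbol is a polynomial. Here we combine the classical elimination method for Levi-Civita functional equations with the standard associated-variety test for finite-dimensionality of a module over an enveloping algebra. Finally, an integration by parts shows that the polynomial is a first integral of the billiard.

\subsection{Dirichlet fractional Laplacian}
We write $D^s$ for the domain of $\Lambda^s$, with norm $\|h\|_s=\|\Lambda^sh\|_{L^2}$ and inner product $(\cdot,\cdot)_s$, and $D^{-s}$ for its dual. These spaces form an interpolation scale. We use the following facts \cite{Se}, \cite[Section 2]{Gr1}. For $s\ge0$ we have $D^s\subset H^s(\Omega)$. If $s-\frac12$ is not an even integer, then
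\begin{equation}\label{dom}
D^s=\{h\in H^s(\Omega):\ \Delta^lh|_{\pa\Omega}=0\ \text{ whenever }2l+\tfrac12<s\}
\end{equation}
with equivalent norms. Moreover $\|r^{-1/2}h\|_{L^2}\le C\|h\|_{1/2}$, where $r$ is the distance to $\pa\Omega$. We set $D^\infty=\bigcap_sD^s$. As in \cite{ACHY}, we work with \emph{admissible data}: $\psi_0\in D^\infty$ and $f\in C^\infty([0,T];D^\infty)$.

\subsection{Boundary geometry and the index}
Let $\nu$ be the inward unit normal and $W=-d\nu$ the shape operator. Near the boundary we use the coordinates $x=y+r\nu(y)$, $y\in\pa\Omega$. Our curvature condition is
\begin{equation}\label{N}
\det W\neq0\ \text{ on a dense subset of }\pa\Omega.
\end{equation}
A piece of hypersurface on which $\det W\equiv0$ contains line segments. Hence \eqref{N} holds whenever $\pa\Omega$ contains no segment, and in particular for all strictly convex and all real-analytic domains.

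Throughout, $\Gamma$ is a connected component of $\pa\Omega$ and $\Omega_\Gamma$ is the bounded domain that it encloses. Functions are real-valued and are extended smoothly to $\R^d$. We write $h=O(r^n)$ if the derivatives of $h$ of order less than $n$ vanish on $\Gamma$, and we call $h$ \emph{flat} if this holds for all $n$. Let
\[
V_\Gamma=\{\varphi\in C^\infty(\R^d):\ \Delta^l\varphi=0\text{ on }\Gamma\text{ for all }l\ge0\}.
\]
The operator $\Delta^l$ equals $\pa_r^{2l}$ plus terms with fewer normal derivatives. By Borel's lemma, the traces $\pa_r\Delta^l\varphi|_\Gamma$, $l\ge0$, of a function $\varphi\in V_\Gamma$ can therefore be prescribed arbitrarily. After multiplication by a cutoff equal to $1$ near $\Gamma$, such a function belongs to $D^\infty$.

For a steady drift $v$, let $k_\Gamma(v)$ be the least $l$ such that $\Delta^l(v\cdot\na\varphi)\not\equiv0$ on $\Gamma$ for some $\varphi\in V_\Gamma$. We set $k_\Gamma(v)=\infty$ if there is no such $l$. Tangency gives $k_\Gamma(v)\ge1$. The \emph{index} of $u$ is
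\[
k(u)=\min_{\Gamma}\ \min_{0\le t\le T}k_\Gamma(u(t)).
\]

\subsection{Residuals and errors}
We use the mollifier and the PDE residual of \cite{ACHY},
\[
J_\epsilon=\frac1{|\ln\epsilon|}\int_\epsilon^{1/\epsilon}e^{\tau\Delta_D}\,\frac{d\tau}\tau,\qquad
\mathcal R=(\pa_t+u\cdot\na+\Lambda^\alpha)J_\epsilon\psi_\theta-f .
\]
Here $0<\epsilon<1$, and $\psi_\theta(t,x)$ is a $\tanh$ network with one hidden layer of arbitrary width. The total error and the generalization error are
\[
\E[s]=\|\psi-J_\epsilon\psi_\theta\|_{L^2(0,T;H^s)},\qquad
\E_G[s,\gamma]=\|\mathcal R\|_{L^2(0,T;D^\gamma)}+\|J_\epsilon\psi_\theta(0)-\psi_0\|_s .
\]

\subsection{Organization of the paper}
Section \ref{sec:sym} proves the rigidity theorem for symbols. Section \ref{sec:op} applies it to differential operators, and Section \ref{sec:index} computes the index. The threshold \eqref{sstar} is established for solutions in Section \ref{sec:reg} and for PINNs in Section \ref{sec:pinn}. Section \ref{sec:end} lists what remains open. The basic energy estimates are collected in Appendix \ref{app}.

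\section{Properties of Reflective Symbols}\label{sec:sym}

In this section, we translate the boundary conditions into a property of the principal symbol and show that this property is rigid.

A \emph{symbol of degree $m$} is a homogeneous polynomial $p(x,\xi)$ of degree $m$ in $\xi\in\R^d$ with coefficients smooth in $x$. Principal symbols are formed by replacing $\na$ with $\xi$. We set
\[
\G=\xi\cdot\na_x,\qquad R_y\xi=\xi-2(\xi\cdot\nu(y))\nu(y),\qquad \rho_y(x)=y+R_y(x-y).
\]
Thus $\rho_y$ is the reflection in the tangent plane at $y$. A symbol is \emph{even} if $p(y,R_y\xi)=p(y,\xi)$ for all $y\in\Gamma$ and all $\xi$. It is \emph{$L$-reflective}, where $L\le\infty$, if $\G^ip$ is even for all integers $0\le i\le L$. This says that $p$, evaluated along a billiard trajectory, has $L$ continuous derivatives at each bounce.

\begin{prop}\label{prop:refl}
Let $P$ be a differential operator of order at most $m$ with principal symbol $p$ of degree $m$. If $\Delta^lP\varphi=0$ on $\Gamma$ for all $\varphi\in V_\Gamma$ and all $l\le L$, then $p$ is $L$-reflective.
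\end{prop}

\begin{proof}
Write $\ad P=[\Delta,P]$ and fix $i\le L$. The operator $\ad^iP$ has order at most $m+i$ and principal symbol $2^i\G^ip$. It is a linear combination of the operators $\Delta^lP\Delta^{i-l}$, so $(\ad^iP)\varphi=0$ on $\Gamma$ for $\varphi\in V_\Gamma$. Eliminating $\pa_r^2$ in favor of $\Delta$, we can write
\[
\ad^iP=\sum_l(A_l+B_l\pa_r)\Delta^l
\]
near $\Gamma$, where $A_l,B_l$ differentiate only in $y$ and each term has order at most $m+i$. Then $\sum_lB_l\pa_r\Delta^l\varphi=0$ on $\Gamma$. The traces $\pa_r\Delta^l\varphi$ are arbitrary, so every $B_l$ vanishes at $r=0$. The principal symbols of the terms $A_l\Delta^l$ are even.
\end{proof}

Let $\mathfrak e$ be the Lie algebra of Killing fields of $\R^d$. For a vector $\tau$ tangent to $\Gamma$ at $y$, define $Z_\tau(y)\in\mathfrak e$ by $x\mapsto(\pa_\tau\rho_y)(\rho_yx)$, where $\pa_\tau$ acts on $y$. For any smooth function $F(x,y)$, the chain rule gives
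\begin{equation}\label{chain}
\pa_\tau\big[F(\rho_yx,y)\big]=\big[(\pa_\tau+Z_\tau(y))F\big](\rho_yx,y),
\end{equation}
where $Z_\tau(y)$ acts on the first variable. The next proposition is where the curvature is used.

\begin{prop}\label{prop:span}
If $\det W\ne0$ on a nonempty open set $\Gamma'\subset\Gamma$, then the fields $Z_\tau(y)$, $y\in\Gamma'$, span $\mathfrak e$.
\end{prop}

\begin{proof}
For $e\in\R^d$ and $\nu=\nu(y)$, put $\Theta_{y,e}(x)=((x-y)\cdot\nu)e-((x-y)\cdot e)\nu$. Differentiating $\rho_yx=x-2((x-y)\cdot\nu)\nu$ gives $Z_\tau(y)=-2\Theta_{y,W\tau}$. Since $W$ is invertible and $\Theta_{y,\nu}=0$, the span contains $\Theta_{y,e}$ for all $y\in\Gamma'$ and $e\in\R^d$. Being finite-dimensional, it also contains the derivatives of $\Theta_{y,e}$ in $y$ with $e$ fixed. If $e$ is a unit eigenvector of $W(y)$, the derivative in the direction $e$ is the constant field $\nu(y)$. The vectors $\nu(y)$ fill an open subset of the sphere, so the span contains all translations. The linear parts $\nu(y)\wedge e$ of the fields $\Theta_{y,e}$ span all rotations.
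\end{proof}

Let $\U$ be the complexified universal enveloping algebra of $\mathfrak e$, and let $\U_n$ be the elements of degree at most $n$. They act on functions as differential operators of order at most $n$. By the Poincar\'e--Birkhoff--Witt theorem, the degree $n$ part of an $n$-tuple $Q\in(\U_n)^n$ is a homogeneous polynomial map $\sigma(Q):\mathfrak e_\C^*\to\C^n$. We call a subspace $\Q\subset(\U_n)^n$ \emph{nondegenerate} if
\[
\{\sigma(Q)(\mu):Q\in\Q\}=\C^n\qquad\text{for every }\mu\in\mathfrak e_\C^*\setminus\{0\}.
\]
We denote by $\mathbf 1_1,\dots,\mathbf 1_n$ the standard basis of the left module $\U^n$.

\begin{prop}\label{prop:alg}
There are integers $M,M'\ge1$, depending only on $d$ and $n$, with the following property. If $\Q$ is nondegenerate, then $\pa_x^\beta\mathbf 1_l$ lies in the linear span of $\U_{M'}\Q$ for all $|\beta|=M$ and all $l$.
\end{prop}

\begin{proof}
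We first fix $\Q$ and let $\mathcal M$ be the quotient of $\U^n$ by the submodule that $\Q$ generates. Its associated graded module is a quotient of
\[
\C[\mathfrak e^*_\C]^n\big/\langle\sigma(Q):Q\in\Q\rangle .
\]
By nondegeneracy and Nakayama's lemma, this finitely generated module is supported at the origin. By the Nullstellensatz it is finite-dimensional, and hence so is $\mathcal M$.

For $a\ne b$, the elements $\pa_a\pm i\pa_b$ are eigenvectors, with nonzero eigenvalue, of the bracket with $x_a\pa_b-x_b\pa_a$. They therefore act nilpotently on any finite-dimensional module. They commute and span the translations, so $\pa_x^\beta\mathcal M=0$ for large $|\beta|$. This proves the claim with $M,M'$ depending on $\Q$.

To obtain uniformity, represent $\Q$ by a spanning list of $D=\dim(\U_n)^n$ elements. The nondegenerate lists form a Zariski open set $\mathcal O$ in a complex affine space, because degeneracy is an algebraic condition on the list and on a point $[\mu]$ of projective space. Let $\mathcal C_{M,M'}$ be the set of lists for which the conclusion holds with given $M,M'$. It is constructible, since it is defined by the solvability of a linear system. These countably many sets cover $\mathcal O$.

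An irreducible complex variety is not a countable union of proper subvarieties. So on each irreducible subvariety of $\mathcal O$, one of the sets $\mathcal C_{M,M'}$ is Zariski dense, and thus contains a nonempty Zariski open subset of it. By induction on the dimension, finitely many of the sets cover $\mathcal O$. Since $\mathcal C_{M,M'}\subset\mathcal C_{M+1,M'+1}\cap\mathcal C_{M,M'+1}$, a single one does.
\end{proof}

\begin{prop}\label{prop:poly}
Let $p$ be a symbol of degree $m$, let $M\ge1$, and let $M+m\le N\le\infty$. Suppose that $\G^ip=0$ on $\Gamma$ for all integers $M\le i\le N$. Then $p-\bar p=O(r^{N+1})$ for a symbol $\bar p$ whose coefficients are polynomials of degree less than $M+m$.
\end{prop}

\begin{proof}
If $\xi$ is transversal to $\Gamma$ at a point, then $(y,t)\mapsto y+t\xi$ is a coordinate system near that point in which $\G=\pa_t$. Transversal vectors are dense, so $\G^Mp=O(r^{N-M+1})$.

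Fix $y\in\Gamma$, and let $p_a(z,\xi)$ be the term of degree $a$ in the Taylor expansion of $p(y+z,\xi)$ in $z$. Then $(\xi\cdot\na_z)^Mp_a=0$ for $a\le N$. The operators $z\cdot\na_\xi$ and $\xi\cdot\na_z$ generate a representation of $\mathfrak{sl}_2$ on the homogeneous polynomials of degree $a+m$ in $(z,\xi)$, in which $p_a$ has weight $a-m$. In a finite-dimensional representation, the $M$th power of the lowering operator is injective on each weight space of weight at least $M$. Hence $p_a=0$ for $M+m\le a\le N$.

Consider the Taylor polynomial of $p$ at $y$ of degree $M+m-1$, as a polynomial in $x$. Its derivative with respect to $y$ involves only derivatives of $p$ of order $M+m$, which vanish on $\Gamma$. Since $\Gamma$ is connected, this polynomial does not depend on $y\in\Gamma$. We take it as $\bar p$.
\end{proof}

\begin{Thm}\label{thm:sym}
Assume \eqref{N}. There is an integer $C_0=C_0(d,m)$, independent of $\Omega$, with the following property. If $p$ is an $L$-reflective symbol of degree $m$ and $C_0\le L\le\infty$, then there is an even symbol $\bar p$ with polynomial coefficients such that
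\[
\G\bar p=0,\qquad p-\bar p=O(r^{L-C_0+1}).
\]
\end{Thm}

\begin{proof}
In Steps 1--3 we take $L$ finite.

\textbf{Step 1. A functional equation.} Set $F(x,y)=p(x,x-y)$ for $x\in\R^d$ and $y\in\Gamma$. Its Taylor series in $x$ at $x=y$ is
\begin{equation}\label{taylor}
F(y+z,y)\sim\sum_{i\ge0}\frac1{i!}(\G^ip)(y,z),
\end{equation}
where the $i$th term has degree $m+i$ in $z$. Since $p$ is $L$-reflective,
\begin{equation}\label{fe}
F(x,y)-F(\rho_yx,y)=O(|x-y|^{L+1}).
\end{equation}
The left side is smooth on $\R^d\times\Gamma$, so each differentiation in $x$ or $y$ lowers the order of vanishing by at most one.

\textbf{Step 2. Elimination.} Let $\Gamma'$ be any nonempty open subset of $\Gamma$. We shall shrink it finitely many times. We first arrange that it carries coordinates $y_1,\dots,y_{d-1}$ and that $\det W\neq0$ on it. Let $e_1,\dots,e_n$ be a basis of the restrictions to $\Gamma'$ of the polynomials of degree at most $m$. Shrinking $\Gamma'$ until $n$ is minimal, we may assume that the $e_l$ are linearly independent on every nonempty open subset of $\Gamma'$. Write $e=(e_1,\dots,e_n)$. As $F$ is a polynomial of degree at most $m$ in $y\in\R^d$, there are smooth functions $U_l$ such that
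\[
F(x,y)=\sum_{l=1}^ne_l(y)U_l(x),\qquad y\in\Gamma'.
\]

Fix $a\le d-1$. After shrinking, the rank of $(e,\pa_{y_a}e,\dots,\pa_{y_a}^ie)$ is constant for each $i\le n$. At the first $i$ for which the rank does not increase, $\pa_{y_a}^ie$ is a combination of the lower derivatives with smooth coefficients. Differentiating this relation $n-i$ more times, we obtain an operator
\[
\mathcal L_a=\sum_{i=0}^nc_{a,i}(y)\pa_{y_a}^i,\qquad c_{a,n}=1,\qquad \mathcal L_ae=0 .
\]
It annihilates the first term of \eqref{fe}. We apply it to the second term using \eqref{chain}, and then replace $x$ by $\rho_yx$. With the notation $QU=\sum_lQ^lU_l$ for $Q=(Q^1,\dots,Q^n)\in\U^n$, the result is
\begin{equation}\label{Qa}
Q_a(y)U(x)=O(|x-y|^{L+1-n}),\qquad
Q_a(y)=\sum_{i=0}^nc_{a,i}(y)\big(\pa_{y_a}+Z_a(y)\big)^ie(y)\in(\U_n)^n .
\end{equation}
Here $Z_a=Z_{\pa/\pa y_a}$. Note that
\begin{equation}\label{symQ}
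\sigma(Q_a(y))(\mu)=\mu(Z_a(y))^n\,e(y).
\end{equation}

\textbf{Step 3. Vanishing of the higher Taylor coefficients.} Let $D=\dim(\U_n)^n$. Let $\Q_i(y)$ be the span of all derivatives $\pa_y^\beta Q_a(y)$ with $|\beta|\le i$, and put $\Q_{-1}=0$. Shrink $\Gamma'$ so that it is connected and the dimensions of $\Q_0,\dots,\Q_D$ are constant. Then $\Q_{i-1}=\Q_i$ for some $i\le D$. This bundle of subspaces is stable under differentiation, so it is a fixed subspace $\Q$, and it contains every $Q_a(y)$.

The space $\Q$ is nondegenerate. Indeed, if $\mu\ne0$, Proposition \ref{prop:span} gives an index $a$ and a nonempty open subset of $\Gamma'$ on which $\mu(Z_a(y))\ne0$. On that subset the vectors $e(y)$ span $\C^n$, and we conclude by \eqref{symQ}.

Fix $y_0\in\Gamma'$. Differentiating \eqref{Qa} at most $D$ times in $y$ and setting $y=y_0$, we find that $QU=O(|x-y_0|^{L+1-n-D})$ for all $Q\in\Q$. Proposition \ref{prop:alg} now gives
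\[
\pa^\beta U_l=O(|x-y_0|^{L+1-n-D-M'}),\qquad|\beta|=M.
\]
Comparing with \eqref{taylor}, we obtain
\begin{equation}\label{van}
(\G^ip)(y_0,\cdot)=0\qquad\text{for }M\le i\le L-C_1,
\end{equation}
with $C_1=m+n+D+M'$. Since $n\le\binom{m+d}{d}$, we may enlarge $M$ and $C_1$ so that they depend only on $d$ and $m$. Every nonempty open subset of $\Gamma$ contains such a point $y_0$. By continuity, \eqref{van} holds on all of $\Gamma$. It then holds for $L=\infty$ as well.

\textbf{Step 4. Conclusion.} Let $C_0=C_1+M+m$. Proposition \ref{prop:poly}, with $N=L-C_1$, gives a polynomial symbol $\bar p$ with $p-\bar p=O(r^{N+1})$. For $i\le N$, the symbols $\G^i\bar p$ and $\G^ip$ agree on $\Gamma$. For $i\ge M+m$, we have $\G^i\bar p=0$. Thus every $\G^i\bar p$ is even.

Suppose that $\G\bar p\ne0$, and let $i\ge1$ be the largest integer with $\G^i\bar p\ne0$. Then $(\G^i\bar p)^2=\G(\G^{i-1}\bar p\,\G^i\bar p)$, and the divergence theorem gives
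\[
\int_{\Omega_\Gamma}\int_{S^{d-1}}(\G^i\bar p)^2\,d\xi\,dx
=\pm\int_\Gamma\int_{S^{d-1}}(\xi\cdot\nu)\,\G^{i-1}\bar p\;\G^i\bar p\,d\xi\,dy .
\]
The integrand on the right is odd under $R_y$, so the integral is zero. The polynomial $\G^i\bar p$ therefore vanishes, a contradiction.
\end{proof}

\section{Classification of Differential Operators}\label{sec:op}

In this section, we pass from symbols to operators. We call an operator flat if its coefficients are flat. A flat operator maps every smooth function into $V_\Gamma$.

\begin{Thm}\label{thm:op}
Assume \eqref{N}, and let $P$ be a differential operator with coefficients in $C^\infty(\overline\Omega)$. Then $P(D^\infty)\subset D^\infty$ if and only if, for each boundary component $\Gamma$, there is an operator $\bar P$ with polynomial coefficients such that
\begin{enumerate}
\item[(i)] $P-\bar P$ is flat on $\Gamma$;
\item[(ii)] $[\Delta,\bar P]=0$, and $\bar P$ maps each Dirichlet eigenspace of $\Omega_\Gamma$ into itself.
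\end{enumerate}
\end{Thm}

\begin{proof}
The operator $P$ preserves $D^\infty$ exactly when it preserves every $V_\Gamma$. The restrictions to $\Omega_\Gamma$ of the functions in $V_\Gamma$ form the space $D^\infty(\Omega_\Gamma)$, which is the closed span in $C^\infty(\overline{\Omega_\Gamma})$ of the Dirichlet eigenfunctions. Hence (i) and (ii) are sufficient. For the converse, let $P$ have order at most $m$ and preserve $V_\Gamma$.

\textbf{Step 1. Commutation does not raise the order.} Let $p$ be the principal symbol of $P$. By Proposition \ref{prop:refl} and Theorem \ref{thm:sym}, $\G p$ is flat. So $\ad P$ is the sum of a flat operator and an operator of order at most $m$, and the latter again preserves $V_\Gamma$. By induction, every $\ad^iP$ has order at most $m$ modulo flat operators.

\textbf{Step 2. Polynomial coefficients.} We use the Weyl quantization
\[
\Op(a\xi^\beta)\varphi(x)=\pa_z^\beta\big[a(\tfrac{x+z}2)\varphi(z)\big]_{z=x},
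\]
for which the identity $[\Delta,\Op(q)]=\Op(2\G q)$ is exact. Write $P=\sum_{l\le m}\Op(p_l)$ with $p_l$ of degree $l$. Then
\[
\ad^{m+1}P=2^{m+1}\sum_{l\le m}\Op(\G^{m+1}p_l).
\]
The symbols on the right have distinct degrees, all greater than $m$. Starting from the highest degree, Step 1 shows that each $\G^{m+1}p_l$ is flat. By Proposition \ref{prop:poly}, $p_l-\bar p_l$ is flat for a polynomial symbol $\bar p_l$. The polynomial $\G^{m+1}\bar p_l$ is then flat, and so it is zero. The operator $\bar P=\sum_l\Op(\bar p_l)$ satisfies (i), preserves $V_\Gamma$, and obeys $\ad^{m+1}\bar P=0$.

\textbf{Step 3. Conclusion.} Let $w$ be a Dirichlet eigenfunction of $\Omega_\Gamma$ with $-\Delta w=\lambda w$. Then $\bar Pw\in D^\infty(\Omega_\Gamma)$ and
\[
(\Delta+\lambda)^{m+1}\bar Pw=(\ad^{m+1}\bar P)w=0 .
\]
By self-adjointness, $(\Delta+\lambda)\bar Pw=0$. Thus $\bar P$ preserves the eigenspaces, and $[\Delta,\bar P]$ annihilates all eigenfunctions. It therefore annihilates $C_c^\infty(\Omega_\Gamma)$, and its polynomial coefficients vanish.
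\end{proof}

In the plane we can use the following theorem of Bialy and Mironov \cite{BM} and Glutsyuk \cite{Gl}: if the billiard inside a smooth simple closed curve has a first integral that is polynomial in the velocity and not constant on $\{|\xi|=1\}$, then the curve is an ellipse. Circles count as ellipses.

\begin{cor}\label{cor:ellipse}
Let $d=2$ and assume \eqref{N}. If $\Gamma$ is not an ellipse, then every differential operator that preserves $D^\infty$ agrees to infinite order on $\Gamma$ with a constant-coefficient polynomial in $\Delta$. If $\Gamma$ is an ellipse, this is false.
\end{cor}

\begin{proof}
The principal symbol of $\bar P$ is even and is annihilated by $\G$, so it is a first integral of the billiard in $\Omega_\Gamma$. If $\Gamma$ is not an ellipse, it equals $c|\xi|^m$, and $m$ is even if $c\neq0$. We subtract $c\Delta^{m/2}$ and use induction on the order.

On the ellipse $x_1^2/a^2+x_2^2/b^2=1$, take $\bar P=(x_1\pa_2-x_2\pa_1)^2-(a^2-b^2)\pa_2^2$. Separation of variables in elliptic or polar coordinates gives a basis of Dirichlet eigenfunctions that are also eigenfunctions of $\bar P$ \cite[Chapter 1]{Mi}. Multiplying $\bar P$ by a cutoff equal to $1$ near $\Gamma$ gives an operator that preserves $D^\infty$.
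\end{proof}

\section{Computation of the Index}\label{sec:index}

In this section, we compute $k_\Gamma(v)$ for a steady drift $v$. If $v$ coincides on $\Gamma$ with a Killing field, we denote that field by $\bar v$; it is unique. Otherwise we put $\bar v=0$. A Killing field tangent to $\Gamma$ preserves $V_\Gamma$, so $k_\Gamma(v)=k_\Gamma(v-\bar v)$. In the coordinates $(y,r)$ we expand
\[
X:=(v-\bar v)\cdot\na\sim\sum_{i\ge0}r^iY_i,\qquad Y_i=\omega_i+\sigma_i\,r\pa_r,
\]
where $\omega_i$ is a vector field on $\Gamma$ and $\sigma_i$ is a function on $\Gamma$. The \emph{order of contact} $j\le\infty$ is the first index with $Y_j\not\equiv0$.

The volume element is $\mathcal J\,dr\,dy$ with $\mathcal J=\det(1-rW)$, so the divergence-free condition reads
\begin{equation}\label{div}
\sum_ir^i\big(\dv_\Gamma\omega_i+(i+1)\sigma_i\big)\sim-X\log\mathcal J .
\end{equation}
For finite $j$ the right side is $O(r^{j+1})$. Hence $\dv_\Gamma\omega_j+(j+1)\sigma_j=0$, and so $\omega_j\not\equiv0$. Thus $j$ is the order of vanishing of $v-\bar v$ on $\Gamma$, and $j=0$ exactly when $v|_\Gamma$ is not the restriction of a Killing field.

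We conjugate by $\mathcal J^{1/2}$, which does not change traces on $\Gamma$. This gives
\[
\tilde\Delta=\mathcal J^{1/2}\Delta\mathcal J^{-1/2}\sim\pa_r^2+L_0+rL_1+r^2L_2+\cdots,
\]
where the $L_i$ are differential operators on $\Gamma$. The principal symbol of the tangential part is $|(1-rW)^{-1}\eta|^2$, so that of $L_1$ is $2K(\eta)$, with $K(\eta)=W\eta\cdot\eta$. By \eqref{div}, the operator $\tilde X=\mathcal J^{1/2}X\mathcal J^{-1/2}$ satisfies
\begin{equation}\label{Yn}
\tilde X(r^na(y))\sim\sum_ir^{n+i}Y_i^{[n]}a,\qquad
Y_i^{[n]}=\omega_i+\tfrac12\dv_\Gamma\omega_i+\big(n+\tfrac{i+1}2\big)\sigma_i .
\end{equation}
Note that $Y_i^{[1]}=0$ if and only if $Y_i\equiv0$.

\begin{prop}\label{prop:trace}
Let $n\geq1$ be odd and $h\sim\sum_{i\ge n}h_i(y)r^i$. Then, at $r=0$,
\[
\tilde\Delta^lh=\begin{cases}
0,&2l<n,\\
(n+1)!\,h_{n+1},&2l=n+1,\\
(n+3)!\,\big(h_{n+3}+\frac{1}{4(n+2)}L_1h_n\big),&2l=n+3\ \text{ and }\ h_{n+1}\equiv0.
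\end{cases}
\]
\end{prop}

\begin{proof}
Expand $\tilde\Delta^l$ into products of $l$ factors. The product $\pa_r^{2l}$ lowers the degree in $r$ by $2l$. Replacing one factor $\pa_r^2$ by $L_0$, or by $rL_1$, gives a product that lowers it by $2l-2$, or by $2l-3$. All other products lower it by at most $2l-4$. This proves the first two cases. In the third case, the coefficient of $L_1h_n$ is
\[
\sum_{i=0}^{l-1}\pa_r^{2i}\big(r\,\pa_r^{2(l-1-i)}r^n\big)\Big|_{r=0}=\sum_{i=0}^{l-1}2i\,n!=l(l-1)\,n!=\frac{(n+3)!}{4(n+2)}.\qedhere
\]
\end{proof}

\begin{Thm}\label{thm:index}
Assume \eqref{N}. Then $k_\Gamma(v)=\infty$ if and only if $j=\infty$. For finite $j$,
\[
2k_\Gamma(v)=\begin{cases}
j+1,&j\text{ odd},\\
j+2,&j\text{ even and }Y_{j+1}\not\equiv0,\\
j+4,&j\text{ even and }Y_{j+1}\equiv0,
\end{cases}
\]
with one possible exception. If $j=0$, $Y_1\equiv0$, $d\ge3$, and $\Gamma$ is not a round sphere, then we assert only that $2\le k_\Gamma(v)\le C_0(d,1)$.
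\end{Thm}

\begin{proof}
If $j=\infty$, then $X$ is flat and $k_\Gamma(v)=\infty$. Let $j$ be finite and $\varphi\in V_\Gamma$. By Proposition \ref{prop:trace} with $n=1$,
\[
\mathcal J^{1/2}\varphi=a\,r+b\,r^3-\tfrac1{12}(L_1a)\,r^4+O(r^5),
\]
and $a\in C^\infty(\Gamma)$ is arbitrary. By \eqref{Yn}, the function $h=\mathcal J^{1/2}X\varphi$ is $O(r^{j+1})$, with
\[
h_{j+1}=Y_j^{[1]}a,\qquad h_{j+2}=Y_{j+1}^{[1]}a,\qquad
h_{j+4}=Y_{j+3}^{[1]}a+Y_{j+1}^{[3]}b-\tfrac1{12}Y_j^{[4]}L_1a .
\]

\textbf{Case 1. $j$ is odd.} The trace of $\tilde\Delta^lh$ vanishes for $2l<j+1$ and equals $(j+1)!\,Y_j^{[1]}a$ for $2l=j+1$. It is nonzero for some $a$.

\textbf{Case 2. $j$ is even and $Y_{j+1}\not\equiv0$.} We use Proposition \ref{prop:trace} with $n=j+1$. The first nonzero trace is $(j+2)!\,Y_{j+1}^{[1]}a$, at $2l=j+2$.

\textbf{Case 3. $j\ge2$ is even and $Y_{j+1}\equiv0$.} The traces now vanish for $2l\le j+2$. For $2l=j+4$ the trace is $(j+4)!\,\mathcal Sa$, where
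\begin{equation}\label{S}
\mathcal S=\tfrac1{4(j+3)}L_1Y_j^{[1]}-\tfrac1{12}Y_j^{[4]}L_1+Y_{j+3}^{[1]}.
\end{equation}
The third-order symbol of $\mathcal S$ is $-\frac{j}{6(j+3)}K(\eta)\,(\omega_j\cdot\eta)$. It is not identically zero, because $\omega_j\not\equiv0$ and $W\ne0$ on a dense set.

\textbf{Case 4. $j=0$ and $Y_1\equiv0$.} As in Case 3, $k_\Gamma(v)\ge2$, with equality unless the operator \eqref{S} vanishes. Suppose that it vanishes. Its second-order symbol is $-\frac16(\mathcal L_{\omega_0}K+3\sigma_0K)$, where $\mathcal L_{\omega_0}K$ is the Lie derivative of the contravariant tensor $K$. Together with the terms of order $0$ and $1$ in \eqref{div}, this gives
\begin{equation}\label{AB}
\mathcal L_{\omega_0}K+3\sigma_0K=0,\qquad\sigma_0=-\dv_\Gamma\omega_0,\qquad\omega_0(\tr W)+\sigma_0\tr W=0 .
\end{equation}

If $d=2$, let $\kappa$ be the curvature, let $\omega$ be the tangential component of $\omega_0$, and differentiate in arclength. Then \eqref{AB} becomes $\omega\kappa'=5\kappa\omega'$ and $\omega\kappa'=\kappa\omega'$. By \eqref{N}, $\omega$ is a nonzero constant, and then $\kappa'=0$. So $\Gamma$ is a circle and $v|_\Gamma$ is a rotation, contrary to $j=0$. If $\Gamma$ is a round sphere, then \eqref{AB} gives $\sigma_0=0$ and says that $\omega_0$ preserves the round metric. Again $v|_\Gamma$ is a rotation. In both situations $k_\Gamma(v)=2$.

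For general $\Gamma$, suppose that $k_\Gamma(v)>C_0=C_0(d,1)$. By Proposition \ref{prop:refl}, the symbol $v\cdot\xi$ is $C_0$-reflective. By Theorem \ref{thm:sym}, $v$ coincides on $\Gamma$ with a field $w$ satisfying $\G(w\cdot\xi)=0$. This is Killing's equation, and we have again contradicted $j=0$.
\end{proof}

\begin{rem}
A drift that vanishes on a wall with nonzero shear has $j=1$ and $s_*=\frac52+\alpha$. On the unit disk, a drift equal to $(1-|x|)^jx^\perp$ near the boundary has $s_*=j+\frac32+\alpha$ for odd $j$, and $s_*=j+\frac92+\alpha$ for even $j\ge2$. In particular, every value of the index occurs.
\end{rem}

\begin{rem}\label{rem:flat}
Some curvature is needed. On a flat piece of the boundary, $V_\Gamma$ consists of the functions whose Taylor series is odd in $r$. A drift preserves this class exactly when its expansion $\sum r^iY_i$ has no terms with $i$ odd. When $d=2$, the proof above is local on each arc where $\kappa\neq0$. On an arbitrary smooth planar domain, the index is therefore infinite if and only if the drift satisfies this parity condition on every boundary segment and agrees to infinite order with a Killing field on every such arc.
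\end{rem}

\section{Sharp Regularity Estimates}\label{sec:reg}

In this section, we show that the index determines the regularity of solutions. From now on $X=u(t)\cdot\na$. The energy method of Appendix \ref{app} stops at $2k(u)+\frac12$ derivatives, and the next proposition gains almost $\alpha$ more.

\begin{prop}\label{prop:gain}
Let $k$ be an integer and let $\gamma,s$ be real numbers such that
\begin{equation}\label{range}
1\le k\le k(u),\qquad 2k<\gamma<2k+\tfrac12,\qquad\gamma\le s<\gamma+\alpha .
\end{equation}
Then, for $q\in\{2,\infty\}$, the solution of \eqref{pde} satisfies
\[
\|\psi\|_{L^q(0,T;D^s)}\le C\big(\|\psi_0\|_s+\|f\|_{L^q(0,T;D^\gamma)}\big).
\]
\end{prop}

\begin{proof}
By \eqref{en}, the right side controls $\psi$ in $L^\infty(0,T;D^\gamma)$. Let $B=[\Delta^k,X]$, a differential operator of order $2k$. For $\varphi\in D^\infty$ we have $X\varphi\in D^{2k}$, and so $\Delta_D^kX\varphi=X\Delta^k\varphi+B\varphi$. By density and Proposition \ref{prop:X}, this identity holds in $D^{-1}$ for all $\varphi\in D^{2k}$. Thus $g=\Delta^k\psi$ is the weak solution of
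\begin{equation}\label{geq}
\pa_tg+Xg+\Lambda^\alpha g=\Delta^kf-B\psi,\qquad g(0)=\Delta^k\psi_0 .
\end{equation}
Put $\sigma=\gamma-2k<\frac12$. Then $D^\sigma=H^\sigma$, so $\|B\psi\|_\sigma\le C\|\psi\|_\gamma$. We conclude by applying \eqref{sm} to $g$ with $\sigma'=s-2k<\frac52$.
\end{proof}

\begin{Thm}\label{thm:reg}
Let $0<\alpha<2$ and $s_*=2k(u)+\frac12+\alpha$.
\begin{enumerate}
\item[(i)] For all admissible data, $\psi\in C([0,T];D^s)$ for every $s<s_*$. If $k(u)=\infty$, then $\psi\in C^\infty([0,T];D^\infty)$.
\item[(ii)] If $k(u)<\infty$, then $\psi\notin L^2(0,T;H^{s_*}(\Omega))$ for all admissible data outside a proper closed linear subspace.
\item[(iii)] Assume \eqref{N}. All solutions with admissible data are smooth on $[0,T]\times\overline\Omega$ if and only if, for each $t$ and each boundary component, $u(t)$ agrees with a Killing field to infinite order on that component.
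\end{enumerate}
\end{Thm}

\begin{proof}
\textbf{Step 1. Regularity below the threshold.} By Proposition \ref{prop:gain}, $\psi$ is bounded in $D^s$ for every $s<s_*$. By the equation it is Lipschitz in time with values in $L^2$, and interpolation gives continuity in $D^s$. If $k(u)=\infty$, then $X$ and its time derivatives preserve $D^\infty$, and we may differentiate the equation repeatedly in $t$. This proves (i).

\textbf{Step 2. The obstruction at the threshold.} Let $k=k(u)<\infty$ and $\psi\in L^2(0,T;H^{s_*})$. We claim that
\begin{equation}\label{obs}
B(t)\psi(t)|_{\pa\Omega}=0\qquad\text{for all }t\in[0,T].
\end{equation}
By (i), this trace is well defined and continuous in $t$, and $g=\Delta^k\psi$ has zero trace. Since $\frac12<\frac12+\alpha<\frac52$, \eqref{dom} gives $g\in L^2(0,T;D^{1/2+\alpha})$. So $g$, $\Lambda^\alpha g$ and $\Delta^kf$ all lie in $L^2(0,T;D^{1/2})$. Any function $h$ in this space satisfies
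\begin{equation}\label{hardy}
\frac1\delta\int_0^T\!\!\int_{\delta<r<2\delta}|h|\le C\Big(\int_0^T\!\!\int_{r<2\delta}\frac{h^2}r\Big)^{1/2}\longrightarrow0\qquad\text{as }\delta\to0 .
\end{equation}
We test \eqref{geq} with $\phi_\delta=\chi(t,y)\,\delta^{-1}\zeta(r/\delta)$, where $\chi\in C_c^\infty((0,T)\times\pa\Omega)$, $\zeta\in C_c^\infty(1,2)$ and $\int\zeta=1$. Tangency gives $|Xr|\le Cr$, and hence $|\phi_\delta|+|(\pa_t+X)\phi_\delta|\le C/\delta$. After moving $\pa_t+X$ onto $\phi_\delta$, all terms except $\iint(B\psi)\phi_\delta$ tend to zero by \eqref{hardy}. That term tends to $\int_0^T\!\int_{\pa\Omega}\chi\,B\psi$, which proves \eqref{obs}.

\textbf{Step 3. Data that violate the obstruction.} For $\varphi\in D^\infty$, the function $X\Delta^k\varphi$ vanishes on $\pa\Omega$, so $B\varphi=\Delta^kX\varphi$ there. By the definition of the index and continuity in $t$, there are $t_0\in(0,T]$ and $\varphi\in D^\infty$ with $B(t_0)\varphi|_{\pa\Omega}\ne0$.

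For $0<\delta<t_0$, choose a smooth $\chi_\delta:[0,T]\to[0,1]$ that vanishes for $t\le t_0-\delta$ and equals $1$ at $t_0$. Take $\psi_0=0$ and $f=(\pa_t+\Lambda^\alpha)(\chi_\delta\varphi)$. Then $\psi-\chi_\delta\varphi$ solves \eqref{pde} with zero initial value and source $-\chi_\delta X\varphi$. By Propositions \ref{prop:gain} and \ref{prop:X}, $\psi(t_0)-\varphi$ is bounded in $D^s$ for each $s<s_*$, uniformly in $\delta$. By \eqref{en} on $[0,t_0]$, it tends to zero in $L^2$ as $\delta\to0$. It therefore tends to zero in $D^s$ for some $s>2k+\frac12$, and $B(t_0)\psi(t_0)|_{\pa\Omega}\ne0$ for small $\delta$.

The map $(\psi_0,f)\mapsto B(t_0)\psi(t_0)|_{\pa\Omega}$ is thus linear, continuous and nonzero. By Step 2, its kernel contains all data for which $\psi\in L^2(0,T;H^{s_*})$. This proves (ii).

\textbf{Step 4. Conclusion.} By (i) and (ii), all solutions are smooth exactly when $k(u)=\infty$. Part (iii) now follows from Theorem \ref{thm:index}.
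\end{proof}

\begin{rem}
For a steady drift of finite index no force is needed in (ii). The eigenfunctions span a dense subspace of $D^\infty$, so \eqref{obs} fails at $t=0$ when $\psi_0$ is a suitable eigenfunction.
\end{rem}

\section{Generalization and Total Error Estimates}\label{sec:pinn}

In this section, we show that mollified PINNs reach the threshold $s_*$ and cannot pass it. We do not use the identity $\Delta J_\epsilon=J_\epsilon\Delta$ on $H^2(\Omega)$ stated in \cite[Proposition 2.3]{ACHY}, which fails for nonzero constants. Instead we choose $\epsilon$ first and the network afterwards.

\begin{prop}\label{prop:fried}
Let $k,\gamma$ be as in \eqref{range}. The commutators $[X,J_\epsilon]$ are bounded on $D^\gamma$ uniformly in $t$ and $\epsilon$, and they tend to zero strongly as $\epsilon\to0$.
\end{prop}

\begin{proof}
Choose $\beta>0$ with $\gamma+2\beta<2k+\frac12$. For $\varphi\in D^\infty$,
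\[
[X,e^{\tau\Delta_D}]\varphi=-\int_0^\tau e^{(\tau-\tau')\Delta_D}[\Delta,X]e^{\tau'\Delta_D}\varphi\,d\tau' .
\]
By Proposition \ref{prop:X}, $[\Delta,X]$ maps $D^{\gamma+2\beta}$ to $D^{\gamma+2\beta-2}$. The $D^\gamma$ norm of the right side is therefore at most
\[
C\|\varphi\|_\gamma\int_0^\tau(\tau-\tau')^{\beta-1}(\tau')^{-\beta}\,d\tau'=C'\|\varphi\|_\gamma .
\]
The measure defining $J_\epsilon$ has total mass $2$, which gives the uniform bound. Next, $J_\epsilon$ is a spectral multiplier with values in $[0,2]$ that tends to $1$ at each eigenvalue. So $J_\epsilon\to I$ strongly on every $D^s$. For $\varphi\in D^\infty$, both $XJ_\epsilon\varphi$ and $J_\epsilon X\varphi$ then tend to $X\varphi$ in $D^\gamma$. The general case follows by density.
\end{proof}

\begin{Thm}\label{thm:pinn}
Let the data be admissible, and let $k,\gamma,s$ satisfy \eqref{range}.
\begin{enumerate}
\item[(i)] $\E[s]\le C\,\E_G[s,\gamma]$, with $C$ independent of $\epsilon$ and of the network.
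\item[(ii)] For every $\delta>0$ there are $\epsilon$ and a network with $\E_G[s,\gamma]\le\delta$.
\item[(iii)] If $k(u)<\infty$ and the data lie outside the subspace of Theorem \ref{thm:reg}(ii), then $\E[s_*]=\infty$ for every $\epsilon$ and every network.
\end{enumerate}
Moreover, under \eqref{N}, mollified networks approximate every solution with admissible data in every space-time Sobolev norm if and only if $u$ satisfies the condition of Theorem \ref{thm:reg}(iii).
\end{Thm}

\begin{proof}
The function $J_\epsilon\psi_\theta-\psi$ solves \eqref{pde} with source $\mathcal R$, which takes values in $D^\gamma$ by Proposition \ref{prop:X}. So (i) is Proposition \ref{prop:gain} with $q=2$.

For (ii), we first put $\psi$ itself in place of the network. The residual is then $[X,J_\epsilon]\psi+(J_\epsilon-I)f$, and the initial error is $(J_\epsilon-I)\psi_0$. By Proposition \ref{prop:fried} and dominated convergence, we can fix $\epsilon$ so that their norms add up to at most $\delta/2$. Since $J_\epsilon$ maps $L^2$ boundedly into every $D^s$,
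\[
\E_G[s,\gamma]\le\delta/2+C_\epsilon\|\psi_\theta-\psi\|_{H^1(0,T;L^2)} .
\]
For every $n$, the $\tanh$ networks are dense in $C^n([0,T]\times\overline\Omega)$ \cite{Ho}, and hence in $H^n(0,T;L^2)$. This proves (ii).

Part (iii) follows from Theorem \ref{thm:reg}(ii), because $J_\epsilon\psi_\theta$ is smooth. If $k(u)=\infty$, then $J_\epsilon\psi\to\psi$ in $H^n(0,T;D^n)$ for every $n$, and the same density argument applies in this norm. Together with (iii) and Theorem \ref{thm:index}, this proves the last assertion.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

On a curved boundary, smoothness for \eqref{pde} is a symmetry property of the drift, and so is convergence of PINNs in all Sobolev norms. The obstruction lies in the solution, so no change of architecture or mollifier removes it. Theorem \ref{thm:op} places a similar restriction on any local term added to the equation, if solutions are to remain in $D^\infty$. For example, a reaction coefficient must be constant to infinite order on each boundary component.

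Two questions remain open. In the exceptional case of Theorem \ref{thm:index}, the constant $C_0(d,1)$ is not explicit. The index there equals $2$ unless $v|_\Gamma$ solves the overdetermined system \eqref{AB}, and we do not know whether a closed hypersurface satisfying \eqref{N} can carry a solution that is not a rigid motion. Also, Remark \ref{rem:flat} covers all smooth planar domains, but for $d\ge3$ we have not classified the drifts along open pieces of the boundary where $\det W\equiv0$, such as cylinders and cones.

\appendix
\section{Existence, Uniqueness and Smoothing}\label{app}

Here $\Omega$ is any smooth bounded domain, $X=u(t)\cdot\na$, and all constants are uniform in $t\in[0,T]$. For $0<s<1$, the last inequality of the next proposition is due to Abdo and Lin \cite[Proposition 3.1]{AL}, who give a different proof.

\begin{prop}\label{prop:X}
Let $0\le s<2k(u)+\frac12$ and $\varphi\in D^\infty$. Then
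\[
\|X\varphi\|_s\le C\|\varphi\|_{s+1},\qquad
\|[\Delta,X]\varphi\|_{s-2}\le C\|\varphi\|_s\ \ (\text{if }s\ge2),\qquad
|(X\varphi,\varphi)_s|\le C\|\varphi\|_s^2 .
\]
\end{prop}

\begin{proof}
By the definition of the index, $X\varphi$ satisfies the boundary conditions in \eqref{dom} for $D^s$, and $[\Delta,X]\varphi$ satisfies those for $D^{s-2}$. The two operators have orders $1$ and $2$. This gives the first two bounds when $s-\frac12$ is not an even integer, and interpolation gives the remaining values.

If $h$ is smooth and vanishes on $\pa\Omega$, then $(X\Delta h,\Delta h)_0=0$, because $u$ is tangent and divergence-free. Hence $|(\Delta Xh,\Delta h)_0|\le C\|h\|_2^2$. Let $\Phi_\tau$ be the flow of the frozen field $u(t)$. It follows that composition with $\Phi_\tau$ has norm at most $e^{C|\tau|}$ on $D^2$. It is an isometry of $L^2$, so interpolation gives $\|\varphi\circ\Phi_\tau\|_s\le e^{C|\tau|}\|\varphi\|_s$ for $0\le s\le2$. Differentiating at $\tau=0$ proves the third bound in this range. For $s>2$ it follows by induction from
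\[
(X\varphi,\varphi)_s=(X\Delta\varphi,\Delta\varphi)_{s-2}+([\Delta,X]\varphi,\Delta\varphi)_{s-2}.\qedhere
\]
\end{proof}

By a weak solution we mean a function $\psi\in L^\infty(0,T;L^2)$ that solves \eqref{pde} in $D^{-2}$, where $X:L^2\to D^{-1}$ is defined by duality.

\begin{Thm}
For $\psi_0\in L^2$ and $f\in L^2(0,T;L^2)$, equation \eqref{pde} has a unique weak solution. For $0\le s<2k(u)+\frac12$,
\begin{equation}\label{en}
\|\psi\|_{L^\infty(0,T;D^s)}\le C\big(\|\psi_0\|_s+\|f\|_{L^2(0,T;D^s)}\big).
\end{equation}
For $0\le\sigma\le\sigma'<\min\{\sigma+\alpha,\frac52\}$ and $q\in\{2,\infty\}$,
\begin{equation}\label{sm}
\|\psi\|_{L^q(0,T;D^{\sigma'})}\le C\big(\|\psi_0\|_{\sigma'}+\|f\|_{L^q(0,T;D^\sigma)}\big).
\end{equation}
\end{Thm}

\begin{proof}
Let $\psi_n$ be the Galerkin approximations in the Dirichlet eigenbasis. Proposition \ref{prop:X} gives
\begin{equation}\label{gal}
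\frac d{dt}\|\psi_n\|_s^2+2\|\psi_n\|_{s+\alpha/2}^2\le C\|\psi_n\|_s^2+\|f\|_s^2 .
\end{equation}
Gronwall's inequality and weak compactness yield existence and \eqref{en}. The backward adjoint equation has the same form. For a source in $L^2(0,T;D^2)$ and zero final value, it has a solution in $L^\infty(0,T;D^2)\cap H^1(0,T;L^2)$. Testing against these solutions proves uniqueness.

Let $S_n(t,\tau)$ be the propagator of the Galerkin system with $f=0$. Since $k(u)\geq1$, it is uniformly bounded on $D^\sigma$ and on $D^{\sigma'}$. Suppose that $\delta=\sigma'-\sigma>0$ and $\|\varphi\|_\sigma=1$, and put $z(t)=\|S_n(t,\tau)\varphi\|_{\sigma'}^2$. Interpolating between $D^\sigma$ and $D^{\sigma'+\alpha/2}$ in \eqref{gal}, we get $z'\le Cz-cz^{1+\alpha/(2\delta)}$. Therefore
\[
\|S_n(t,\tau)\|_{D^\sigma\to D^{\sigma'}}\le C(t-\tau)^{-\delta/\alpha}.
\]
This kernel is integrable because $\delta<\alpha$. Duhamel's formula and Young's inequality give \eqref{sm} for $\psi_n$, and hence for $\psi$.
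\end{proof}

\begin{thebibliography}{99}
\bibitem{ACHY} E.~Abdo, L.~Chai, R.~Hu, and X.~Yang, \emph{Convergence analysis of PINNs for fractional diffusion equations in bounded domains}, arXiv:2601.01462.
\bibitem{AHL} E.~Abdo, R.~Hu, and Q.~Lin, \emph{Neural network solutions to the critical SQG equations via approximating nonlocal periodic operators}, Phys. D, 476 (2025), 134652.
\bibitem{AL} E.~Abdo and Q.~Lin, \emph{Long-time dynamics of the forced critical SQG on bounded domains}, arXiv:2409.05209.
\bibitem{BWM} D.~A. Benson, S.~W. Wheatcraft, and M.~M. Meerschaert, \emph{Application of a fractional advection-dispersion equation}, Water Resour. Res., 36 (2000), pp.~1403--1412.
\bibitem{BM} M.~Bialy and A.~E. Mironov, \emph{Angular billiard and algebraic Birkhoff conjecture}, Adv. Math., 313 (2017), pp.~102--126.
\bibitem{CLSSS} J.-H. Choi, H.~Lim, J.~Seo, Y.-J. Sim, and C.~Song, \emph{Fractional parabolic partial differential equations in anisotropic spectral Barron spaces: regularity and neural approximation}, arXiv:2607.27781.
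\bibitem{CI} P.~Constantin and M.~Ignatova, \emph{Remarks on the fractional Laplacian with Dirichlet boundary conditions and applications}, Int. Math. Res. Not. IMRN, (2017), pp.~1653--1673.
\bibitem{CN} P.~Constantin and H.~Q. Nguyen, \emph{Local and global strong solutions for SQG in bounded domains}, Phys. D, 376/377 (2018), pp.~195--203.
\bibitem{Gl} A.~Glutsyuk, \emph{On polynomially integrable Birkhoff billiards on surfaces of constant curvature}, J. Eur. Math. Soc., 23 (2021), pp.~995--1049.
\bibitem{Gr1} G.~Grubb, \emph{Regularity of spectral fractional Dirichlet and Neumann problems}, Math. Nachr., 289 (2016), pp.~831--844.
\bibitem{Gr2} G.~Grubb, \emph{Limited regularity of solutions to fractional heat and Schr\"odinger equations}, Discrete Contin. Dyn. Syst., 39 (2019), pp.~3609--3634.
\bibitem{Ho} K.~Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks, 4 (1991), pp.~251--257.
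\bibitem{IL} B.~Iochum and C.~Levy, \emph{Spectral triples and manifolds with boundary}, J. Funct. Anal., 260 (2011), pp.~117--134.
\bibitem{MK} R.~Metzler and J.~Klafter, \emph{The random walk's guide to anomalous diffusion: a fractional dynamics approach}, Phys. Rep., 339 (2000), pp.~1--77.
\bibitem{Mi} W.~Miller, Jr., \emph{Symmetry and Separation of Variables}, Addison-Wesley, Reading, MA, 1977.
\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys., 378 (2019), pp.~686--707.
\bibitem{Se} R.~Seeley, \emph{Interpolation in $L^p$ with boundary conditions}, Studia Math., 44 (1972), pp.~47--60.
\end{thebibliography}

\end{document}
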